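# On-line estimation with vector observations: the limits of a single tracking equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar signal of Hölder smoothness $\alpha\le1$ is observed through a smoothly embedded curve in $\mathbb R^m$, in Gaussian white noise of intensity $\varepsilon$. We study estimators which solve a single time-invariant Itô equation, with arbitrary Lipschitz coefficients, and which must work from every initial value in the range of the signal. For $m=1$ they are known to attain the minimax squared risk $\varepsilon^{4\alpha/(2\alpha+1)}$. We show that this remains true under a convexity condition on the chords of the curve. If the condition fails strictly at one point, the best risk of such estimators has exact order $1/\log(1/\varepsilon)$. For some curves no choice of the initial value helps. When the condition fails strictly at every point, we also find the asymptotic constant, as the value of a variational problem.

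MSC: 62G05, 62M05, 62M20, 60J60.

Keywords: on-line estimation, nonlinear filter, minimax lower bound, metastability.

## 1 On-line estimation for a vector observed process

Let the observed process $X(t)\in\mathbb R^m$ satisfy

$$dX(t)=F(S(t))\,dt+\varepsilon\,dW(t),\qquad t\ge0,\tag{1.1}$$

where $W$ is a standard Wiener process in $\mathbb R^m$. The unknown signal belongs to the class $\Sigma(\alpha,L)$ of functions with values in a compact interval $I$ such that $|S(t+h)-S(t)|\le L|h|^\alpha$, with $0<\alpha\le1$. The known map $F:I\to\mathbb R^m$ is one-to-one and of class $C^2$, and $F'$ has no zeros. Hence

$$C_1|u-s|\le|F(u)-F(s)|\le C_2|u-s|\tag{1.2}$$

for some $C_1,C_2>0$. The letters $c,C$ stand for positive constants independent of $\varepsilon$.

The case $m=1$ was treated by Khasminskii (2004, Theorem 3.1), in work begun with Golubev, for a more general diffusion model. Following the linear filter of Chow *et al.* (1997), he considered the estimator

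$$dZ=\frac{dX-F(Z)\,dt}{\gamma F'(Z)},\qquad \gamma=\varepsilon^{2/(2\alpha+1)}.\tag{1.3}$$

From any bounded initial value, its squared risk is $O(\varepsilon^{4\alpha/(2\alpha+1)})$ after a boundary layer of length $C\gamma\log(1/\varepsilon)$. No estimator has a better rate (Ibragimov and Khasminskii, 1981), and by (1.2) the usual two-point argument shows this for every $m$.

The attraction of (1.3) is that it remembers only the current estimate. We ask how far this result extends to $m\ge2$. Call a *tracking filter* any estimator of the form

$$dZ(t)=a(Z(t))\,dt+\langle b(Z(t)),dX(t)\rangle,\qquad Z(0)=z,\tag{1.4}$$

where $a:\mathbb R\to\mathbb R$ and $b:\mathbb R\to\mathbb R^m$ are Lipschitz. The coefficients and their Lipschitz constants may depend on $\varepsilon$ in any way. Put

$$R(t,z)=\sup_{S\in\Sigma(\alpha,L)}E\,(Z(t)-S(t))^2,\qquad R^*_\varepsilon(t)=\inf_{a,b}\ \sup_{z\in I}R(t,z).$$

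The answer depends on the chords of the curve. Let

$$\Delta(s,u)=\frac{F(u)-F(s)}{u-s},\quad \Delta(s,s)=F'(s),\quad K(s)=\operatorname{conv}\{\Delta(s,u):u\in I\}.$$

We call $s\in I$ *free* if $0\notin K(s)$, and *trapping* if $0$ is an interior point of $K(s)$. Thus $s$ is trapping when no hyperplane through $F(s)$ separates, even weakly, the arc before $s$ from the arc after $s$. Equivalently, the continuous function

$$\kappa(s)=\min_{|e|=1}\ \max_{u\in I}\ \operatorname{sgn}(s-u)\,\langle e,F(u)-F(s)\rangle$$

is positive at $s$. Write $\bar z$ for the point of $I$ nearest to $z$.

**Theorem 1.1** *If all points of $I$ are free, there is a smooth $v:I\to\mathbb R^m$ such that the tracking filter*

$$dZ=\gamma^{-1}\big[\langle v(\bar Z),dX-F(\bar Z)\,dt\rangle-(Z-\bar Z)\,dt\big],\qquad\gamma=\varepsilon^{2/(2\alpha+1)},$$

*satisfies $R(t,z)\le C\varepsilon^{4\alpha/(2\alpha+1)}$ for $z\in I$, $\varepsilon\le1/2$ and $t\ge C\gamma\log(1/\varepsilon)$.*

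This is a direct extension of Khasminskii's theorem, by the drift condition usual in stochastic approximation (Nevelson and Khasminskii, 1976). Our main results go in the opposite direction. Sections 2 and 3 show that one trapping point gives $R^*_\varepsilon(t)\asymp1/\log(1/\varepsilon)$ for each fixed $t>0$.

**Remark 1.2** Identify $\mathbb R^2$ with $\mathbb C$ and take the spiral $F(s)=se^{is}$, $0\le s\le\ell$. Since $\Delta(0,u)=e^{iu}$, the point $0$ is trapping if $\ell>\pi$. If $\ell<\pi$, all points are free. Indeed, $\langle ie^{is},\Delta(s,u)\rangle=u\sin(u-s)/(u-s)$ is positive for $u>0$ and zero for $u=0$, while $\Delta(s,0)\ne0$. So the best risk passes from the minimax rate to a logarithmic one at half a turn.

**Remark 1.3** The curves with only free points and the curves with a trapping point form two $C^2$-open sets. Their union is dense among the curves considered. To see this, let $0$ be a finite convex combination of chords $\Delta(s,u_i)$. A small change of $F$ away from $s$ and the $u_i$ gives $K(s)$ an interior point $p$. Then $s$ is trapping for $F(u)-\eta up$, for all small $\eta>0$.

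*Proof of Theorem 1.1.* Strict separation of $0$ from $K(s)$ and a partition of unity give a smooth $v$ with $\langle v(s),\Delta(s,u)\rangle\ge1$ for all $s,u\in I$. Therefore

$$(z-u)\big[\langle v(\bar z),F(u)-F(\bar z)\rangle-(z-\bar z)\big]\le-(z-u)^2,\qquad z\in\mathbb R,\ u\in I.$$

Fix $t$ and put $V(t')=E(Z(t')-S(t))^2$ for $t'\le t$. By Itô's formula and the Hölder condition,

$$V'(t')\le-\gamma^{-1}V(t')+C\gamma^{-1}(t-t')^{2\alpha}+C\varepsilon^2\gamma^{-2}.$$

Hence $V(t)\le C(e^{-t/\gamma}+\gamma^{2\alpha}+\varepsilon^2/\gamma)$, which gives the assertion. □

## 2 On-line estimation in the presence of a trapping point

The next two bounds are not asymptotic. Their proofs use constant signals only, so extra smoothness of the signal cannot improve them.

**Theorem 2.1** *Suppose that $I$ contains a trapping point. There is $c>0$, depending only on $F$, such that for all $\varepsilon,t>0$*

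$$R^*_\varepsilon(t)\ge\frac{c}{\log(2+t/\varepsilon^2)}.$$

**Theorem 2.2** *Suppose that, for some $s_*$, the point $F(s_*)$ is interior to the convex hull of each of the arcs $\{F(u):u\le s_*\}$ and $\{F(u):u\ge s_*\}$. There is $c>0$, depending only on $F$, such that for every tracking filter, every $z_0\in\mathbb R$ and all $\varepsilon,T>0$*

$$\sup_{T/20\le t\le T}R(t,z_0)\ge\frac{c}{\log(2+T/\varepsilon^2)}.$$

**Remark 2.3** Under the assumption of Theorem 2.1, a tracking filter which attains the minimax rate from all $z\in I$ needs a boundary layer of length at least $\exp(c\varepsilon^{-4\alpha/(2\alpha+1)})$ for small $\varepsilon$. Theorem 2.2 applies to the double spiral $F(s)=se^{is^2}$, $|s|\le\ell$, when $\ell^2>\pi$, with $s_*=0$.

It is familiar that a particular recursive procedure can be caught at a false equilibrium. A related geometric failure, for observers with a fixed correction direction, is studied by Acharya and Fleck (2026). The nonexistence theorems of Chaleyat-Maurel and Michel (1984) concern the exact computation of conditional laws. We know of no earlier bound of the above kind which holds for all coefficients in (1.4). The idea of bounding a time-invariant procedure through its stationary law goes back to Hellman and Cover (1970), for finite automata; see the survey by Berg *et al.* (2024).

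In our setting the stationary laws form an exponential family. Accuracy forces its sufficient statistic to have a large oscillation. Near a trapping point, such an oscillation creates a high barrier for some other value of the signal.

Fix $T>0$ and put $\Lambda=\log(2+T/\varepsilon^2)$. Write $P_{x,u}$ and $E_{x,u}$ when $Z(0)=x$ and $S\equiv u$. The comparison theorem and the formulas involving the scale function and speed measure are used as in Karatzas and Shreve (1991, Sections 5.2 and 5.5).

We may assume that $a,b$ are smooth, that $b$ is constant and $a'=-1$ near each of $\pm\infty$, and that $b$ has no zeros. Indeed, any Lipschitz pair is a locally uniform limit of such pairs with bounded Lipschitz constants. To remove the zeros, note that a trapping point requires $m\ge2$. The range of a smooth $b$ is then a null set, and we can subtract a small vector outside it. By Gronwall's inequality the risks converge, uniformly for $t\le T$, $u\in I$ and bounded initial values.

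For $S\equiv u$ the filter is now a recurrent diffusion with diffusion coefficient $\sigma=\varepsilon|b|$. Let $A'=2a/\sigma^2$ and $B'=2b/\sigma^2$. The diffusion is reversible with respect to the finite measure

$$\mu_u(dx)=e^{\langle B(x),F(u)\rangle}\nu(dx),\qquad \nu(dx)=\sigma^{-2}(x)e^{A(x)}dx.$$

Whatever the coefficients are,

$$\sigma|B'|=2/\varepsilon.\tag{2.1}$$

Put $y(z)=\int_0^z|B'|$, and call the interval $Q(z)=\{x:|y(x)-y(z)|\le1\}$ the *cell* of $z$. On this cell $|B-B(z)|\le1$, so

$$\big|\log\mu_u(Q(z))-\log\nu(Q(z))-\langle B(z),F(u)\rangle\big|\le\max_I|F|.\tag{2.2}$$

For a closed interval $J\subset I$, let $J^d$ be $J$ with a piece of length $d$ removed from each end. Let $\operatorname{osc}_JB$ be the diameter of $B(J)$. We say that the filter is *$r$-accurate on $J$* if there is a time $\tau\in[0,T]$, possibly random but independent of the filter, such that

$$E_{x,s}(Z(\tau)-s)^2\le r\qquad\text{for all }x,s\in J.$$

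**Lemma 2.4** *Let the filter be $r$-accurate on $J$. Put $\pi_s=\mu_s(\cdot\cap J)/\mu_s(J)$ and $M(s)=\int B\,d\pi_s$.*

*(a) For $s\in J^d$ and $h>0$,*

$$\int\min\{(x-s)^2,h^2\}\,\pi_s(dx)\le r(1+h^2/d^2).$$

*(b) If $\phi$ is smooth and supported in a subinterval of $J^d$ of length at most $h$, then*

$$r(1+h^2/d^2)\Big(4\int\phi'^2-\int\langle M,(\phi^2F')'\rangle\Big)\ge\int\phi^2.\tag{2.3}$$

*(c) There is $C(d)$, depending only on $d$ and $F$, such that every closed $J'\subset J$ of length $d$ satisfies*

$$C(d)\,r\,(1+\operatorname{osc}_{J'}B)\ge1.\tag{2.4}$$

*In particular, if $r\le r_0(d):=\min\{d^2/9,\,1/(4C(d))\}$, then $Q(z)\subset(z-d,z+d)$ for all $z\in J^d$.*

*Proof.* (a) Start the filter from $\pi_s$, with $S\equiv s$, and let $\pi'$ be the law of $Z(\tau)$. Invariance of $\mu_s$ gives $\pi'\le\mu_s/\mu_s(J)$. Hence $\pi_s-\pi'|_J$ is a nonnegative measure. Its mass is $\pi'(\mathbb R\setminus J)\le r/d^2$, and (a) follows.

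(b) We may take $\int\phi^2=1$. The van Trees inequality (Gill and Levit, 1995) bounds the quadratic Bayes risk for the prior $\phi^2$ from below by $(\int\mathcal I\phi^2+4\int\phi'^2)^{-1}$, where $\mathcal I$ is the Fisher information. For the family $\pi_s$,

$$\mathcal I(s)=\operatorname{Var}_{\pi_s}\langle B,F'(s)\rangle=\langle M'(s),F'(s)\rangle.$$

Apply the inequality to the estimator which projects $x$ onto the interval supporting $\phi$. Its risk is bounded by (a). Integration by parts gives (2.3).

(c) Apply (b) to $J'$, with a fixed bump $\phi$ on its middle third. Subtracting a constant vector from $M$ does not change (2.3), so (2.4) follows. The oscillation of $B$ on a cell is at most $2$. Thus for $r\le r_0(d)$ no cell contains such an interval $J'$. □

**Lemma 2.5** *Let a Borel set $G$ lie on one side of a cell $Q=Q(z)$, and let $\tau\in[0,T]$ be independent of the filter. Suppose that, for every $x\in G$, the point $Z(\tau)$ lies on the other side of $Q$ with $P_{x,u}$-probability at least $1/2$. Then*

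$$\log\mu_u(G\cup Q)\le\log\mu_u(Q)+\Lambda+1.$$

*Proof.* Let $f$ be $y-y(z)$ truncated to $[-1,1]$, and let $P_t$ be the transition semigroup. Reversibility, the spectral theorem and (2.1) give

$$\int E_{x,u}(f(Z(t))-f(x))^2\mu_u(dx)=2\int f\,(f-P_tf)\,d\mu_u\le t\int\sigma^2f'^2\,d\mu_u=\frac{4t}{\varepsilon^2}\mu_u(Q).$$

Average over $t=\tau$. The left side is then at least $2\mu_u(G)$, so $\mu_u(G)\le2T\varepsilon^{-2}\mu_u(Q)$. □

Say that $u\in I\setminus J$ *clears* $J$ if there is $t\le T$ such that, for every $x\in J$, the point $Z(t)$ lies beyond $J$ on the side of $u$ with $P_{x,u}$-probability at least $1/2$.

**Lemma 2.6** *Let $\kappa>0$, $s_0\in J$ and $|J|\le\kappa/(2C_2)$. Let the filter be $r$-accurate on $J$ with $r\le r_0(d)$. Suppose that for every unit vector $e$ there is $u$ which clears $J$ and satisfies*

$$\operatorname{sgn}(u-s_0)\langle e,F(u)-F(s_0)\rangle\le-\kappa.\tag{2.5}$$

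*Then $\operatorname{osc}_{J^{2d}}B\le C\Lambda/\kappa$, where $C$ depends only on $F$.*

*Proof.* Take $z_1<z_2$ in $J^{2d}$. Their cells lie in $J^d$ by Lemma 2.4(c). Put

$$q=B(z_2)-B(z_1),\qquad p=\log\frac{\nu(Q(z_2))}{\nu(Q(z_1))}+\langle q,F(s_0)\rangle.$$

Let $u$ be an endpoint of $J$ or a point which clears $J$. If $u$ is on the right, Lemma 2.5 applies with $Q=Q(z_2)$ and $G=Q(z_1)\setminus Q(z_2)$. For an endpoint, its hypothesis follows from Chebyshev's inequality. If $u$ is on the left, exchange $z_1$ and $z_2$. In both cases (2.2) gives

$$\operatorname{sgn}(u-z_1)\big(p+\langle q,F(u)-F(s_0)\rangle\big)\ge-C\Lambda.\tag{2.6}$$

The two endpoints yield

$$|p|\le C\Lambda+C_2|J||q|\le C\Lambda+\kappa|q|/2.$$

If $q\neq0$, insert in (2.6) the point $u$ given by (2.5) for $e=q/|q|$. This gives $\kappa|q|\le|p|+C\Lambda$, and hence $|q|\le4C\Lambda/\kappa$. □

*Proof of Theorem 2.1.* By continuity of $\kappa(\cdot)$ there is a trapping point $s_0$ in the interior of $I$. Put $\kappa=\kappa(s_0)$, and fix $J\subset I$ centred at $s_0$ with $|J|=5d\le\kappa/(2C_2)$.

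Take $T=t$, and let $r$ be the maximal risk at time $t$ over constant signals and initial values in $I$. We may assume $r\le r_0(d)$, since $\Lambda\ge\log2$. A point $u$ satisfying (2.5) is at distance at least $\kappa/C_2$ from $s_0$, hence at least $d$ from $J$. It clears $J$ by Chebyshev's inequality. Lemma 2.6 and (2.4), with $J'=J^{2d}$, now give $r\ge c/\Lambda$. □

*Proof of Theorem 2.2.* By symmetry we may assume $z_0\le s_*$. Choose a finite set $\mathcal U\subset I$ to the right of $s_*$, and $\kappa>0$, such that $\operatorname{conv}F(\mathcal U)$ contains the closed ball of radius $2\kappa$ about $F(s_*)$. Fix $d\le\kappa/(12C_2)$ with $\min\mathcal U\ge s_*+7d$. Put

$$J=[s_*+d,\ s_*+6d],\qquad z_1=s_*+6d,\qquad t_0=T/20.$$

For every $s\in J$, the ball of radius $\kappa$ about $F(s)$ lies in $\operatorname{conv}F(\mathcal U)$. Thus (2.5) can always be satisfied with $u\in\mathcal U$, for any $s_0\in J$.

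Let $r$ be the maximal risk from $z_0$ over constant signals and $t\in[t_0,T]$. We may assume $4r\le r_0(d)$. Chebyshev's inequality and the comparison theorem give

$$P_{x,u}(Z(t_0)>z_1)\ge1/2,\qquad x\ge z_0,\ u\in\mathcal U.\tag{2.7}$$

So every $u\in\mathcal U$ clears $J$. It remains to prove accuracy on $J$.

Let $\zeta$ be the hitting time of $z_1$. The mean time spent in $[z_0,z_1]$ before $\zeta$ is

$$E_{z_0,u}\int_0^\zeta \mathbf 1_{\{Z(t)\ge z_0\}}dt=2\int_{z_0}^{z_1}\!\int_{z_0}^{w}e^{A(x)-A(w)+\langle B(x)-B(w),F(u)\rangle}\frac{dx\,dw}{\sigma^2(x)}.$$

For $u\in\mathcal U$ it is at most $2t_0$, by (2.7) and the strong Markov property. The right side is a convex function of the vector $F(u)$. Hence the same bound holds for every constant signal $s\in J$.

For such $s$, the mean time spent below $z_0$ during $[t_0,10t_0]$ is at most $9t_0r/d^2\le t_0$. On the event $\{\zeta>10t_0\}$ these two times add up to at least $9t_0$. Therefore $P_{z_0,s}(\zeta>10t_0)\le1/3$.

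Every $x\in J$ is visited by time $\zeta$. The strong Markov property at the first visit gives

$$\frac23\int_{t_0}^{10t_0}E_{x,s}(Z(t)-s)^2dt\le\int_{t_0}^{20t_0}E_{z_0,s}(Z(t)-s)^2dt\le19t_0r.$$

So the filter is $4r$-accurate on $J$, with $\tau$ uniform on $[t_0,10t_0]$. Lemma 2.6 and (2.4) finish the proof. □

## 3 On-line estimation with the best logarithmic risk

For a $C^1$ map $v:I\to\mathbb R^m$ define the potentials

$$U_u(z)=\int_u^z\langle v(x),F(x)-F(u)\rangle\,dx,\qquad u,z\in I.$$

Call $v$ *admissible* if $\langle v,F'\rangle\ge1$ on $I$ and $U_u(z)\ge0$ for all $u,z\in I$. One admissible map is $v=F'/C_1^2$, for which $U_u(z)=|F(z)-F(u)|^2/(2C_1^2)$.

The *depth* of $v$ is the largest rise of a potential on the way towards its minimum at $u$:

$$D(v)=\max\{U_u(z_2)-U_u(z_1):\ u,z_1,z_2\in I,\ z_2\text{ between }z_1\text{ and }u\}.$$

Let $D_F$ be the infimum of $D(v)$ over admissible $v$.

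**Theorem 3.1** *(i) For every curve $F$ as in Section 1 and every $D>D_F$, there are $\theta>0$ and tracking filters such that, for small $\varepsilon$,*

$$R(t,z)\le\frac{D}{\log(1/\varepsilon^2)}\qquad\text{for all }z\in I,\ t\ge\varepsilon^\theta.$$

*(ii) If all points of $I$ are trapping, then $D_F>0$ and, for every fixed $t>0$,*

$$\lim_{\varepsilon\to0}R^*_\varepsilon(t)\log(1/\varepsilon^2)=D_F.$$

**Remark 3.2** The limit does not depend on $\alpha$, $L$ or $t$. The depth plays the same role as the critical depth in simulated annealing (Hajek, 1988). Taking $v$ proportional to $F'$ in the proof below shows that the order $1/\log(1/\varepsilon)$ is attained by the vector form of (1.3), with $\gamma$ reduced to $c\varepsilon^2\log(1/\varepsilon)$.

**Remark 3.3** A plane curve satisfying the assumption of (ii) is

$$F(s)=(2+s+\vartheta(s))e^{i\vartheta(s)},\qquad\vartheta(s)=6\pi(1-s^2),\qquad|s|\le1.$$

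If $\vartheta(s)\ge2\pi$, the arcs before and after $s$ both make a full turn about the origin. Otherwise $|F(s)|<3+2\pi$, and one of the arcs makes a full turn at distance at least $1+4\pi$ from the origin. In neither case can a line through $F(s)$ separate them.

*Proof of (i).* Take $D_F<D'<D''<D$ and an admissible $v$ with $D(v)<D'$. Adding a small positive multiple of $F'$, we may assume $U_u(z)\ge c(z-u)^2$. Extend the potentials to $z\in\mathbb R$ by

$$U_u'(z)=\langle v(\bar z),F(\bar z)-F(u)\rangle+N(z-\bar z).$$

At an endpoint $e$ of $I$ we have $|U'_u(e)|\le C|e-u|$. So for a large fixed $N\ge1$ a quadratic lower bound holds on all of $\mathbb R$. The depth increases by at most $C/N$, and we take $N$ so large that it stays below $D'$.

Put $\lambda=\log(1/\varepsilon^2)/D''$ and $\theta=1-D'/D''$. Consider the tracking filter

$$dZ=\frac{2}{\lambda\varepsilon^2|v(\bar Z)|^2}\big[\langle v(\bar Z),dX-F(\bar Z)\,dt\rangle-N(Z-\bar Z)\,dt\big].$$

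For a scalar Wiener process $w$ it satisfies

$$dZ=-\tfrac12\lambda\sigma^2(Z)U'_{S(t)}(Z)\,dt+\sigma(Z)\,dw,\qquad\sigma(z)=\frac2{\lambda\varepsilon|v(\bar z)|}.\tag{3.1}$$

Fix $t\ge\varepsilon^\theta$ and put $u=S(t)$. On $[t-\varepsilon^\theta,t]$ we have $|U'_{S(\cdot)}-U'_u|\le\omega:=C\varepsilon^{\alpha\theta}$. Let $Y$ solve (3.1) on this interval, with $U'_u-\omega$ in place of $U'_{S(\cdot)}$, starting from $Z(t-\varepsilon^\theta)$. By comparison, $Z\le Y$. Both generators send $z^4$ to at most $(\lambda\varepsilon^2)^{-1}(C-cz^4)$, so both processes have uniformly bounded fourth moments. All estimates below are uniform in $t$, $S$ and $z\in I$.

Put $u'=u-\lambda^{-1/3}$, and let $\zeta$ be the time $Y$ needs to enter $(-\infty,u']$. From a point $x>u'$ its mean is

$$2\int_{u'}^x\int_{x_1}^\infty e^{\lambda(U_u(x_1)-U_u(x_2))+\lambda\omega(x_2-x_1)}\frac{dx_2\,dx_1}{\sigma^2(x_2)}.$$

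For small $\varepsilon$ we have $U_u(x_1)-U_u(x_2)\le\min\{D',\,C-(x_2-x_1)\}$ in this integral. Also $\lambda\omega\to0$. So the mean is at most

$$C\lambda^2\varepsilon^2e^{\lambda D'}(1+|x|)=C\lambda^2\varepsilon^{2\theta}(1+|x|).$$

It follows that $P(\zeta>\varepsilon^\theta)\le C\lambda^2\varepsilon^\theta$. By the Cauchy–Schwarz inequality, this event contributes $o(1/\lambda)$ to $E(Y(t)-u)_+^2$.

Let $\pi$ be the invariant law of $Y$. By comparison and invariance, if $Y$ starts at or below $u'$, then at all later times

$$E(Y-u)_+^2\le\frac{\int(x-u)_+^2\,\pi(dx)}{\pi([u',\infty))}.$$

The density of $\pi$ is proportional to $|v(\bar x)|^2e^{-\lambda U_u(x)+\lambda\omega(x-u)}$. Let $\pi^0$ have density proportional to $e^{-\lambda U_u}$. Since $U_u(x)\asymp(x-u)^2$, the region $|x-u|>\lambda^{-1/3}$ contributes $o(1/\lambda)$ to the mass and to the second moment of either law. On the remaining interval the ratio of the densities tends to $1$. The strong Markov property at $\zeta$ therefore gives

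$$E(Z(t)-u)_+^2\le\int(x-u)_+^2\,\pi^0(dx)+o(1/\lambda).$$

The same argument applies to the negative part.

Integration by parts gives $\int(x-u)U_u'(x)\,\pi^0(dx)=1/\lambda$. Moreover $(x-u)U'_u(x)\ge(1-o(1))(x-u)^2$ for $|x-u|\le\lambda^{-1/3}$, because $\langle v,F'\rangle\ge1$ and $N\ge1$. Hence $R(t,z)\le(1+o(1))/\lambda$, which proves (i). □

*Proof of (ii).* Take $T=t$ and let $\rho=\liminf_{\varepsilon\to0}\Lambda R^*_\varepsilon(t)$. Theorem 2.1 and (i) give $0<\rho\le D_F$. We must show that $D_F\le\rho$.

Choose $\varepsilon_n\to0$ and filters, regular as in Section 2, which are $r_n$-accurate on $I$ at time $t$, with $r_n\Lambda_n\to\rho$. We shall extract from them admissible maps with depth at most $\rho$ plus an arbitrarily small amount.

*Step 1: compactness.* Put $\kappa=\min_I\kappa(s)>0$. As in the proof of Theorem 2.1, for each fixed small $d$ and all large $n$, Lemma 2.6 applies to every $J\subset I$ of length $\min\{|I|,\kappa/(2C_2)\}$. The interval $I^{2d}$ is covered by overlapping intervals $J^{2d}$, and their number is bounded independently of $d$.

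Letting $d$ decrease slowly with $n$, we obtain intervals $J_n$ which exhaust the interior of $I$ and satisfy $\operatorname{osc}_{J_n}B\le C\Lambda_n$. Choose the additive constant in $B$ so that $|B|\le C\Lambda_n$ on $J_n$.

Define $\pi_s$ and $M_n(s)$ for all $s\in I$ as in Lemma 2.4, with $J=J_n$. Along a subsequence, $M_n/\Lambda_n$ has a weak-* limit $M\in L^\infty(I;\mathbb R^m)$. Passing to the limit in (2.3) gives

$$-\rho\int\langle M,(\phi^2F')'\rangle\ge\int\phi^2\tag{3.2}$$

for every smooth $\phi$ supported in the interior of $I$. To remove the factor $1+h^2/d^2$ here, write $\phi^2=\sum(\phi\chi_j)^2$ with smooth $\chi_j$ supported on intervals of length $h$, and let $h\to0$.

*Step 2: the limiting potentials.* For bounded $P:I\to\mathbb R^m$ put

$$H[P](s,u)=\int_s^u\langle P(x)-P(s),F'(x)\rangle\,dx.$$

If $P$ is smooth, this is the potential $U_u(s)$ of $v=P'$. Since $\frac d{ds}\log\mu_s(J_n)=\langle M_n(s),F'(s)\rangle$, we also have

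$$H[M_n](s,u)=\int\log\frac{d\pi_s}{d\pi_u}\,d\pi_s\ge0.$$

Fix distinct interior points $s_1,s_2,u$, with $s_2$ between the other two. Let $G_1,G_2$ be short fixed intervals centred at $s_1,s_2$. By Lemma 2.4(a), $\pi_{s_i}(G_i)\to1$.

The function $l_i=\log(d\pi_u/d\pi_{s_i})$ is $O(\Lambda_n)$ on $J_n$. Its mean under $\pi_{s_i}(\cdot\mid G_i)$ is therefore $-H[M_n](s_i,u)+o(\Lambda_n)$. Jensen's inequality gives

$$\log\pi_u(G_1)\ge-H[M_n](s_1,u)-o(\Lambda_n).$$

Choose $z\in G_2$ at which $l_2$ does not exceed its conditional mean. By Lemma 2.4(c), for large $n$ the cell $Q(z)$ lies in $J_n$ and separates $G_1$ from a fixed neighbourhood of $u$. As $l_2$ varies by at most $C$ on a cell,

$$\log\pi_u(Q(z))\le-H[M_n](s_2,u)+o(\Lambda_n).$$

Lemma 2.5 now yields $H[M_n](s_2,u)\le H[M_n](s_1,u)+(1+o(1))\Lambda_n$.

The functions $H[M_n]/\Lambda_n$ are uniformly bounded. Weak-* convergence and Fatou's lemma therefore give

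$$H[M](s_1,u)\ge0,\qquad H[M](s_2,u)\le H[M](s_1,u)+1\tag{3.3}$$

for each interior $u$ and almost all $s_1,s_2$ in the stated order. These inequalities extend to all Lebesgue points $s_1,s_2$ of $M$, and then by continuity to all $u\in I$, in the same order.

*Step 3: smoothing.* Let $k$ be a probability density which is the square of a smooth function supported in $[-1,1]$. Put $k_h(x)=h^{-1}k(x/h)$. Let $s\mapsto\tilde s$ be the increasing affine map of $I$ onto $I^{2h}$, whose slope is $\beta=1-4h/|I|$. Define

$$P_h(s)=\int k_h(\tilde s-x)M(x)\,dx.$$

Since $F'$ is Lipschitz, a change of variables gives

$$H[P_h](s,u)=\beta^{-1}\int k_h(x)H[M](\tilde s-x,\tilde u-x)\,dx+O(h|u-s|).$$

Hence, by (3.3),

$$H[\rho P_h](s,u)\ge-C_3h|u-s|,\qquad D(\rho P_h')\le\rho+O(h),\tag{3.4}$$

with $C_3$ independent of $h$.

Fix $\eta>0$ and put $A_0=2C_3/(\eta C_1^2)$. For $|u-s|\le A_0h$ write

$$\begin{aligned}\beta^{-1}\langle P_h'(s),\Delta(s,u)\rangle={}&-\int\big\langle M(x),\partial_x[k_h(\tilde s-x)F'(x)]\big\rangle dx\\&+\int\big\langle M(x)-M(s),\partial_x[k_h(\tilde s-x)(F'(x)-\Delta(s,u))]\big\rangle dx.\end{aligned}$$

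The first term is at least $1/\rho$ by (3.2). The modulus of the second is at most

$$C(\eta)\,h^{-1}\int_{I\cap[s-3h,s+3h]}|M(x)-M(s)|\,dx,$$

and this bound tends to $0$ in $L^1(I)$ as $h\to0$.

There is $c_0>0$ such that $\langle F'(s),\Delta(s,u)\rangle\ge C_1^2/2$ for $|u-s|\le c_0$. We can therefore choose smooth $g_h\ge0$, with $\|g_h\|_{L^1}\to0$, such that

$$v_h=\rho P_h'+(g_h+\eta)F'$$

satisfies $\langle v_h(s),\Delta(s,u)\rangle\ge1$ whenever $|u-s|\le A_0h$. In particular, $\langle v_h,F'\rangle\ge1$.

For small $h$ the potentials $U_u(s)$ of $v_h$ are nonnegative:

- If $|u-s|\le A_0h$, this follows by integrating the inequality just obtained.
- If $A_0h\le|u-s|\le c_0$, the contribution of $g_hF'$ is nonnegative. By (3.4), the rest is at least $\eta C_1^2(u-s)^2/2-C_3h|u-s|\ge0$.
- If $|u-s|\ge c_0$, the potential is at least $\eta C_1^2c_0^2/2-C(h+\|g_h\|_{L^1})>0$.

Thus $v_h$ is admissible, and (3.4) gives $D(v_h)\le\rho+C\eta+o(1)$. Letting first $h$ and then $\eta$ tend to $0$, we obtain $D_F\le\rho$. Since $\Lambda\sim\log(1/\varepsilon^2)$, this and (i) prove (ii). □

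## 4 Concluding remark

The logarithmic loss comes from the form (1.4) of the estimator, and not from the observations. One can track the vector $F(S(t))$ by the $m$ linear equations $dY=\gamma^{-1}(dX-Y\,dt)$, with $\gamma$ as in (1.3), and report the parameter of a point of the curve nearest to $Y(t)$. By (1.2) the error is at most $2|Y(t)-F(S(t))|/C_1$, so the minimax rate is attained for every curve. For the spiral of Remark 1.2 with $\ell>\pi$, two equations thus give the risk $O(\varepsilon^{4\alpha/(2\alpha+1)})$, whereas the best single equation for the estimate gives the order $1/\log(1/\varepsilon)$.

Our lower bounds do not cover coefficients which depend on $t$ or $X(t)$, or estimates which are arbitrary functions of a hidden scalar state. We have not classified the nowhere dense set of curves left out in Remark 1.3. When only some points are trapping, we have found the order of $R^*_\varepsilon(t)$ but not its constant.

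## References

Acharya, A. & Fleck, A. (2026). Geometry induced contraction degradation and stabilization of learning enabled observers, arXiv:2608.14925.

Berg, T., Ordentlich, O. & Shayevitz, O. (2024). Statistical inference with limited memory: a survey, arXiv:2312.15225.

Chaleyat-Maurel, M. & Michel, D. (1984). Des résultats de non existence de filtre de dimension finie, *Stochastics*, 13, 83-102.

Chow, P.-L., Khasminskii, R. & Liptser, R.Sh. (1997). Tracking of signal and its derivatives in Gaussian white noise, *Stochastic Processes Appl.*, 69, 259-273.

Gill, R.D. & Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, 1, 59-79.

Hajek, B. (1988). Cooling schedules for optimal annealing, *Math. Oper. Res.*, 13, 311-329.

Hellman, M.E. & Cover, T.M. (1970). Learning with finite memory, *Ann. Math. Statist.*, 41, 765-782.

Ibragimov, I. & Khasminskii, R. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

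Karatzas, I. & Shreve, S.E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Khasminskii, R. (2004). On-line nonparametric estimation, *SORT*, 28, 1-8.

Nevelson, M.B. & Khasminskii, R. (1976). *Stochastic Approximation and Recursive Estimation.* American Mathematical Society.
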